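# Sharp Moment Conditions and Stable Limits for Polynomial GNNs on Community-Based Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many moments the degrees and the node features must have for the embeddings $A^kX$ of a $k$-layer polynomial GNN to obey a central limit theorem. On a degree-corrected block model with growing average degree, the two requirements move in opposite directions with depth. The features need only tails $o(x^{-2k/(2k-1)})$. For the normalized degrees, three moments suffice up to eight layers but not for nine, and the critical tail index grows like $(3-2\sqrt2)k$. Both exponents are sharp. Past the degree threshold, the Gaussian mixture is replaced by a mixture of stable laws of index below one. This leads to a form of oversmoothing that no linear readout can undo. For power-law degrees with tail index $\alpha>2$ and average degree $n^{o(1)}$, linear classification is consistent exactly below an explicit depth $k^*(\alpha)\sim(3+2\sqrt2)\alpha$. When the average degree is a power of $n$, consistency can be lost and then regained as layers are added.

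## 1 Introduction

A polynomial GNN (Poly-GNN) embeds the nodes of a graph as the rows of $A^kX$ and passes them to a linear classifier. Vinas and Amini [1] proved a central limit theorem (CLT) for these embeddings on a contextual block model with average degree of order $\nu_n\to\infty$. For every fixed $k$, the fluctuations have order $\nu_n^{k-1/2}$, and their empirical distribution approaches a Gaussian mixture.

Their theorem assumes sub-Gaussian features and expected degrees of a single order. Its limit suggests that much less should be needed. The feature covariance does not appear in it at all. If the nodes receive degree weights, the natural limiting covariance involves only three moments of the weights, whatever the depth. Indeed, [1] anticipates an extension to degree-corrected models whose normalized degree distribution stabilizes. This prompts our question:

*How many moments does a $k$-layer network actually need?*

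The answer depends on $k$, and it cannot be read off the limiting covariance.

### 1.1 Overview of Our Contributions

We prove the CLT under tail conditions with exponents

$$
\alpha_k=\max\Big\{3,\ 1+\max_{1\le m\le k/2}\frac{m(k+1-2m)}{k-m-\frac12}\Big\},\qquad \beta_k=\frac{2k}{2k-1}, \tag{1}
$$

for the weights and the features respectively, and show that both are sharp. Here $m$ ranges over integers. One has $\alpha_k=3$ for $k\le8$, $\alpha_9=35/11$, $\alpha_{20}=5$, and $\alpha_k/k\to3-2\sqrt2$. Convergence in 1-Wasserstein distance has its own critical index, $\max\{3,\lfloor k/2\rfloor+1\}$.

The obstruction comes from walks that travel to a distant hub and then bounce between the hub and its neighbors. We identify the stable limits these walks produce. Slightly deeper in the network they overtake the signal itself, and the best linear classifier becomes inconsistent at a finite depth. In a two-class example, its limiting error is $0$ with eight layers and about $47\%$ with ten. We also determine when classification succeeds for polynomially growing degrees, apart from boundary cases. Finally, non-backtracking aggregation needs only three moments at every depth.

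**Previous Literature.** The related work concerns *distributions of embeddings*, *oversmoothing*, and *hubs in random graphs*.

On distributions, the closest works are [1] and its predecessor [2], from which we take the method of sorting walks by the subgraph they trace. The main result of [2] is that, with homogeneous degrees, the signal-to-noise ratio has order $\sqrt{\nu_n}$ at every fixed depth. Our results show that this invariance fails for power-law degrees, however large the tail index.

Oversmoothing is usually traced to contraction toward a leading eigenvector [4, 5, 6]. Recent analyses of depth treat corrected propagation [7] and message passing at bounded degree [8], on block models without heavy-tailed weights. The mechanism here is different, and it acts at a depth that does not grow with $n$ or $\nu_n$.

Hubs are known to create large eigenvalues and localized eigenvectors [9, 10, 11], and non-backtracking walks are a known remedy [11, 12]. Optimizing subgraph counts over the degrees of their vertices is an idea from [13]. Limit theorems allowing heavy tails are available for degree and neighbor-degree statistics [14, 15, 16]. To our knowledge, the depth-dependent thresholds, the stable limits, and the classification phases below are new.

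## 2 Preliminaries and Model Setup

### 2.1 Degree-Corrected Graph Model

We use a contextual version of the degree-corrected block model [3]. The nodes $i\in[n]$ carry i.i.d. *marks* $\omega_i=(z_i,\theta_i,X_i)$, whose law does not depend on $n$.

- The label $z_i\in[L]$ equals $\ell$ with probability $\pi_\ell>0$.
- The feature $X_i\in\mathbb R^d$ is integrable, and $\mathbb E[X_i\mid z_i=\ell]$ is row $\ell$ of $M\in\mathbb R^{L\times d}$.
- The weight $\theta_i>0$ is independent of $(z_i,X_i)$. We write $\tau_j=\mathbb E\theta^j$.

Given the marks, edges are independent with probabilities

$$
p_{ij}=\min\{1,\ \nu\,\theta_i\theta_jB_{z_iz_j}/n\}\quad(i\ne j),\qquad p_{ii}=0,
$$

where $\nu=\nu_n$ and $B\in(0,1]^{L\times L}$ is symmetric. Let $A$ be the adjacency matrix, $P=(p_{ij})$, $\Pi=\operatorname{diag}(\pi_\ell)$ and $J=B\Pi$.

### 2.2 Poly-GNN Features

The depth $k\ge2$ is fixed. Define the embeddings, their mean-field counterparts, and the scaled fluctuations by

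$$
\phi_i=(A^kX)_i,\qquad \psi_i=(P^kX)_i,\qquad \xi_i=\nu^{-(k-1/2)}(\phi_i-\psi_i).
$$

We center at $\psi_i$ because expectations of $\phi_i$ can be dominated by rare hubs. With $\mathbf e_\ell$ the standard basis of $\mathbb R^L$, put

$$
\mu^{(q)}_\ell=\tau_1\tau_2^{q-1}(J^qM)^T\mathbf e_\ell,\qquad
\Sigma_\ell=\tau_3\sum_bJ_{\ell b}\,\mu_b^{(k-1)}\big(\mu_b^{(k-1)}\big)^T,\qquad
\delta_\ell=\tau_1\sum_bJ_{\ell b}.
$$

For $\theta\equiv1$, the quantities $\mu_\ell^{(k)}$ and $\Sigma_\ell$ are those of [1]. Throughout, $(Z,\Theta)$ is a copy of $(z_1,\theta_1)$. When $\tau_3<\infty$, $G$ denotes a vector with conditional law $N(0,\Theta\Sigma_Z)$ given $(Z,\Theta)$.

### 2.3 Assumptions

**Assumption 1 (Degree Growth and Sparsity).** $\nu\to\infty$ and $\nu=o(n)$.

**Assumption 2 (Feature Tails).** $x^{\beta_k}\,\mathbb P(\|X_1\|>x)\to0$ as $x\to\infty$.

**Assumption 3 (Weight Tails).** $\tau_3<\infty$, and $x^{\alpha_k}\,\mathbb P(\theta>x)\to0$ as $x\to\infty$.

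Assumption 1 is always in force. Assumption 2 allows infinite variance. For $k\le8$, Assumption 3 says only that $\tau_3<\infty$. The non-Gaussian results replace Assumption 3 by the following.

**Assumption 4 (Power-Law Weights).** $\mathbb P(\theta>x)\sim c_0x^{-\alpha}$ with $c_0>0$ and $\alpha>2$, and $\log n/\log\nu\to\gamma\in[1,\infty]$. With $s=\alpha-1$, the number $R=\gamma s/\alpha$ is not an integer.

The case $\nu=n^{o(1)}$ corresponds to $\gamma=R=\infty$ and is allowed.

### 2.4 Convergence of Empirical Distributions

We say that $(V_i)_{i\le n}$ *converges empirically* to $V$ if $n^{-1}\sum_if(V_i)\to\mathbb Ef(V)$ in probability for every bounded continuous $f$. For an exchangeable array, it suffices that $(V_1,V_2)$ converge in law to two independent copies of $V$, since the variance of this average then vanishes. We write $W_1$ for the 1-Wasserstein distance.

## 3 Asymptotic Distribution of Poly-GNN Embeddings

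### 3.1 Main Limit Theorems

**Theorem 1 (CLT under Sharp Tail Conditions).** *Let Assumptions 1–3 hold.*

*(a) The triples $(z_i,\theta_i,\xi_i)$ converge empirically to $(Z,\Theta,G)$.*

*(b) If also $\tau_{\lfloor k/2\rfloor+1}<\infty$, then the $W_1$ distance between the empirical distribution of the $\xi_i$ and the law of $G$ tends to zero in probability.*

To describe heavier tails, adopt Assumption 4. For integers $s<m\le k/2$, let

$$
r_m=k+1-2m,\qquad h_m=k+1-m+\frac{m-s}{s}\min\{r_m,R\}. \tag{2}
$$

Call $m$ *near* if $r_m<R$, in which case $h_m=m(1+r_m/s)$, and *far* otherwise. Let $h_{\rm near}$ and $h_{\rm far}$ be the maxima of $h_m$ over the two groups, with $\max\emptyset=-\infty$.

Let the $\zeta_{m,b}$ be positive stable variables with $\mathbb E\exp(-t\zeta_{m,b})=\exp(-t^{s/m})$, independent of each other and of $(Z,\Theta,G)$. Define

$$
Y_m=\sum_{b=1}^L\big(c_m\Theta\,(J^{r_m})_{Zb}\big)^{m/s}\zeta_{m,b}\,v_{m,b}, \tag{3}
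$$

where $v_{m,b}=\delta_b^{m-1}\mu_b^{(1)}$ and $c_m=c_0\alpha\,\tau_2^{r_m-1}\,\Gamma(1-s/m)/s$.

**Theorem 2 (Stable Limits).** *Let Assumptions 1, 2 and 4 hold, and suppose $h:=h_{\rm near}>h_{\rm far}$. Suppose that either $h\ge k$, or $\alpha>3$ and $h\ge k-\frac12$. Let $\mathcal M$ be the set of near $m$ with $h_m=h$. Then $\big(z_i,\theta_i,\nu^{-h}(\phi_i-\psi_i)\big)$ converges empirically to*

$$
\Big(Z,\ \Theta,\ \sum_{m\in\mathcal M}Y_m+\mathbb 1\{h=k-\tfrac12\}\,G\Big).
$$

For $\alpha>3$ the candidate covariances $\Sigma_\ell$ are finite. The true limit nevertheless has no mean, unless $JM=0$.

**Proposition 1 (Sharpness).** *Let $\nu=n^{o(1)}$.*

*(a) If $k\ge9$, $JM\neq0$, and Assumption 4 holds with $3<\alpha\le\alpha_k$, then the conclusion of Theorem 1(a) fails for all features satisfying Assumption 2.*

*(b) If $X_i\equiv1$ and Assumption 4 holds with $3<\alpha<\lfloor k/2\rfloor+1$, then the distance in Theorem 1(b) tends to infinity in probability.*

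*(c) If $\theta\equiv1$, $d=1$, and $X_i-M_{z_i}$ is standard symmetric $\beta_k$-stable and independent of $z_i$, then the conclusion of Theorem 1(a) fails.*

In particular, the tails cannot be allowed to have exactly the critical order, in Assumption 2 or (for $k\ge9$) in Assumption 3.

### 3.2 Proof Outline and Key Steps

The exponents have a simple interpretation. A typical node has about $\nu^r$ nodes at distance $r$. Their weights are size-biased, with tail index $s$, so the largest is about $\nu^{r/s}$. This hub has degree about $\nu^{1+r/s}$. A walk that reaches it with $2m-1$ steps left can choose one of its neighbors $m$ times, which gives $\nu^{m(1+r/s)}$ walks. Comparison with $\nu^{k-1/2}$ yields $\alpha_k$. Beyond distance $R$, the hub weight saturates at the largest weight in the graph, about $n^{1/\alpha}$.

The proofs, in Appendices A and B, have three steps.

**Step 1: Reduction to Paths and Hub Walks.** We truncate each weight according to its distance from the starting node. A count of leaves and cycles then shows that only paths, and walks that bounce at a single hub, can matter (Lemma 1).

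**Step 2: Linearization of Paths.** Paths obey a law of large numbers (Lemma 2). Their fluctuation comes from the first edge alone (Lemma 3).

**Step 3: Limits of Hub Walks.** Near hubs form a Poisson process, asymptotically independent for different starting nodes. Far hubs are shared by typical nodes and are reached along many paths.

## 4 Implications for Classification and GNN Oversmoothing

### 4.1 A Finite Critical Depth

Let $\mathrm{err}_n$ be the smallest fraction of nodes misclassified by a rule $\arg\max_\ell(\langle w_\ell,\phi_i\rangle+b_\ell)$, with ties going to the smaller label. The coefficients are unrestricted and may be fitted using all the labels.

**Theorem 3 (Phases of Linear Classification).** *Let Assumptions 1, 2 and 4 hold, with $d=L\ge2$ and with $B$ and $M$ invertible. The following limits hold in probability.*

*(a) If $\max\{h_{\rm near},h_{\rm far}\}<k$, then $\mathrm{err}_n\to0$.*

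*(b) If $h_{\rm near}\ge k$ and $h_{\rm near}>h_{\rm far}$, then $\mathrm{err}_n$ tends to a positive constant.*

*(c) If $h_{\rm far}>\max\{k,h_{\rm near}\}$, then $\mathrm{err}_n\to0$.*

For subpolynomial degrees there are no far indices, and extra feature dimensions do not help.

**Corollary 1 (Critical Depth).** *Let Assumptions 1, 2 and 4 hold with $\nu=n^{o(1)}$. Suppose that $B$ is invertible and $\operatorname{rank}M=L\ge2$. If $d>L$, suppose that the features in each class are symmetric about their mean. Put*

$$
k^*(\alpha)=\min_{m\in\mathbb N,\ m>\alpha-1}\frac{m(2m-\alpha)}{m+1-\alpha}.
$$

*If $k<k^*(\alpha)$, then $\mathrm{err}_n\to0$ in probability. If $k\ge k^*(\alpha)$, then $\mathbb P(\mathrm{err}_n\ge c)\to1$ for some $c>0$.*

For instance, $k^*(5/2)=6$, $k^*(3)=9$ and $k^*(4)=15$, and $k^*(\alpha)/\alpha\to3+2\sqrt2$. By comparison, the directional collapse described in [1] leaves the class means linearly independent at each fixed depth under these rank conditions. An unrestricted readout can reverse that collapse, but it cannot reverse this one.

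**Example.** Take two equally likely classes, $d=1$, $M=(1,-1)^T$, and $B=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix}$ with $0<\lambda<1$. Let $\nu=n^{o(1)}$. The error vanishes for $k<k^*(\alpha)$. If $k>k^*(\alpha)$ and $\mathcal M=\{m\}$, then

$$
\mathrm{err}_n\to\frac12-\frac{m}{\pi s}\arctan\Big(\lambda^{r_m}\tan\frac{\pi s}{2m}\Big). \tag{4}
$$

For $\alpha=3$ and $\lambda=\frac12$, the limit is $0$ at $k=8$ and about $0.474$ at $k=10$.

### 4.2 Recovery at Larger Depths

Suppose $\alpha<\gamma<\infty$. As $k$ grows, (2) gives

$$
h_{\rm far}=\tfrac k2(1+R/s)+O(1),\qquad h_{\rm near}\le\tfrac k2(1+\lfloor R\rfloor/s)+O(1).
$$

Since $R>s$, Theorem 3(c) applies at all sufficiently large fixed depths. The walks then reach the largest hubs along so many paths that the path counts concentrate and reveal the label again.

The intermediate depths can depend on parity. For $\alpha=3$ and $\nu=n^{1/8}$, Theorem 3 gives the following.

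| Depth $k$ | Limit of $\mathrm{err}_n$ |
|---|---|
| $2,\dots,8$ | zero |
| $9,10,11,12$ and $14,16,\dots,26$ | positive |
| odd $k\ge13$, and all $k\ge29$ | zero |

The remaining depth, $k=28$, is a tie that the theorem does not cover.

### 4.3 Removing Backtracking

**Corollary 2.** *Replace $A^k$ by the matrix counting non-backtracking walks of length $k$. Then, for every $k\ge2$, Theorem 1(a) holds with Assumption 3 weakened to $\tau_3<\infty$. In the setting of Theorem 3, $\mathrm{err}_n\to0$ for every $k\ge2$.*

## 5 Conclusion

Depth makes a Poly-GNN more tolerant of heavy-tailed features and less tolerant of heavy-tailed degrees. With power-law weights of index $\alpha>2$ and subpolynomial average degree, a finite number of layers destroys both the Gaussian limit and consistent linear classification.

Several cases remain open. We do not treat $\alpha\le2$, integer $R$, or the tie $h_{\rm far}=\max\{k,h_{\rm near}\}$. For $2<\alpha\le3$ we do not identify the fluctuations below the critical depth. Our lower bounds concern linear readouts, and extending them to all measurable classifiers would require finer information than weak convergence. Degree-normalized aggregation also calls for a separate analysis.

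## References

[1] L. Vinas and A. A. Amini. A CLT for polynomial GNNs on community-based graphs. *NeurIPS*, 2025.

[2] L. Vinas and A. A. Amini. Sharp bounds for Poly-GNNs and the effect of graph noise. arXiv:2407.19567, 2024.

[3] B. Karrer and M. E. J. Newman. Stochastic blockmodels and community structure in networks. *Phys. Rev. E* 83, 2011.

[4] K. Oono and T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.

[5] N. Keriven. Not too little, not too much: a theoretical analysis of graph (over)smoothing. arXiv:2205.12156, 2022.

[6] X. Wu, Z. Chen, W. Wang and A. Jadbabaie. A non-asymptotic analysis of oversmoothing in graph neural networks. *ICLR*, 2023.

[7] Q. Chen, W. Li, M. Qin and J. Hou. A spectral theory of normalized corrected GNN propagation. arXiv:2606.23572, 2026.

[8] A. R. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.

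[9] M. Mihail and C. Papadimitriou. On the eigenvalue power law. *RANDOM*, 2002.

[10] F. Chung, L. Lu and V. Vu. Eigenvalues of random power law graphs. *Ann. Comb.* 7, 2003.

[11] T. Martin, X. Zhang and M. E. J. Newman. Localization and centrality in networks. *Phys. Rev. E* 90, 2014.

[12] F. Krzakala et al. Spectral redemption in clustering sparse networks. *PNAS* 110, 2013.

[13] R. van der Hofstad, J. S. H. van Leeuwaarden and C. Stegehuis. Optimal subgraph structures in scale-free configuration models. *Ann. Appl. Probab.* 31, 2021.

[14] D. Yao, P. van der Hoorn and N. Litvak. Average nearest neighbor degrees in scale-free networks. *Internet Math.*, 2018.

[15] Q. Hui and T. Wang. Hub neighbor-degree diagnostics for sparse random graphs. arXiv:2607.26624, 2026.

[16] R. Lunde and S. Lahiri. Uniform central limit theorems for degree distributions of sparse graphon models. arXiv:2611.06892, 2026.

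[17] J. Spencer. Counting extensions. *J. Combin. Theory Ser. A* 55, 1990.

[18] R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* 33, 1962.

[19] V. M. Zolotarev. *One-Dimensional Stable Distributions*. AMS, 1986.

## A Detailed Proofs of Main Theorems

Constants $C$ may depend on the fixed model parameters and on $k$. "With high probability" (w.h.p.) means with probability tending to one. All moment bounds use $p_{ij}\le\nu\theta_i\theta_j/n$ and the independence of weights and features.

### A.1 Supporting Lemmas

For a walk $w=(w_0,\dots,w_k)$, let $A_w=\prod_tA_{w_{t-1}w_t}$. Then $\phi_i$ is the sum of $A_wX_{w_k}$ over walks from $i$. A *path* is a walk with distinct nodes. Let $S_i$ be the contribution of paths to $\phi_i$, and let $\bar S_i=\mathbb E[S_i\mid\text{marks}]$, which is their contribution to $\psi_i$.

For $m\ge2$ and $1\le r\le r_m=k+1-2m$, a *hub walk of type $(m,r)$* does the following:

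1. It follows a path of length $r$ to a node $j$, its hub.
2. It makes $m-1$ round trips from $j$ to a neighbor and back.
3. It leaves $j$ along a path of length $r_m+1-r$.

No node other than $j$ is repeated. Such a walk uses $k+1-m$ distinct edges, of which $m+1$ meet $j$. Let $H_{i,m,r}$ be the contribution of these walks to $\phi_i$.

**Lemma 1 (Walk Reduction).** *Suppose $\mathbb P(\theta>x)=O(x^{-\alpha})$ with $\alpha>2$. Put $s=\alpha-1$ and*

$$
x_r=\min\{\nu^{r/s},n^{1/\alpha}\},\qquad b_{m,r}=\nu^{k+1-m}x_r^{m-s}.
$$

*There is $\kappa>0$, with $\kappa>\frac12$ if $\alpha\ge3$, such that $\psi_1=\bar S_1+O_P(\nu^{k-\kappa})$ and*

$$
\phi_1=S_1+\sum_{s<m\le k/2}\ \sum_{r=1}^{r_m}\big(H_{1,m,r}+o_P(b_{m,r})\big)+O_P(\nu^{k-\kappa}).
$$

*In this sum, $H_{1,m,r}=O_P(b_{m,r})$, and $H_{1,m,r}=o_P(b_{m,r})$ if $x^\alpha\mathbb P(\theta>x)\to0$. The part of $H_{1,m,r}/b_{m,r}$ with hub weight outside $[\epsilon x_r,x_r/\epsilon]$ vanishes in probability as $n\to\infty$ and then $\epsilon\to0$.*

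Under Assumption 4, $b_{m,r_m}=\nu^{h_m+o(1)}$. For near $m$ and large $n$, it equals $\nu^{h_m}$.

**Lemma 2 (Tree Counts).** *Suppose $\tau_2<\infty$.*

*(a) Fix a tree $F$ with $e$ edges. Pin one or two of its vertices to given nodes, and suppose that the other $v$ vertices, called free, have degree at most two. Condition on the marks of the pinned nodes. Their labels are fixed, and their weights $t_u$ may vary with $n$ subject to $\liminf t_u>0$ and $\nu t_u=o(n)$. If two vertices are pinned, suppose that their distance is $r\ge2$ and that $\nu^r\max_ut_u/n\to\infty$.*

*Fix a free leaf $u_0$ and a function $f$ with $\mathbb E[\theta_1\|f(\omega_1)\|]<\infty$. Let $N$ be the sum of $f$, evaluated at the mark of the image of $u_0$, over injective embeddings of $F$ in the graph that respect the pins. Then*

$$
\frac{N}{n^v(\nu/n)^e\prod_{u\ \rm pinned}t_u^{\deg u}}
\ \xrightarrow{L^1}\ 
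\mathbb E\Big[f(\omega_{u_0})\prod_{u\ \rm free}\theta_u^{\deg u}\prod_{uu'\in F}B_{z_uz_{u'}}\Big],
$$

*where the free vertices on the right carry independent marks. Forbidding a bounded number of nodes does not change the limit.*

*(b) Let $Q_a$ count the paths of length $r$ in the graph from $\{1,2\}$ to $a$. If $\nu^r=o(n)$, then $\sum_a\theta_aQ_a\mathbb 1\{Q_a\ge2\}=o_P(\nu^r)$.*

Part (a) holds along every admissible sequence of pinned weights, so it is uniform over the weight windows used below. Applying it to a path, and then taking conditional expectations, gives

$$
\nu^{-k}S_1=\theta_1\mu^{(k)}_{z_1}+o_P(1),\qquad \nu^{-k}\bar S_1=\theta_1\mu^{(k)}_{z_1}+o_P(1). \tag{5}
$$

**Lemma 3 (Linearization).** *Suppose that $\tau_3<\infty$ and Assumption 2 holds. Put*

$$
G_i=\nu^{-1/2}\sum_{j\ne i}(A_{ij}-p_{ij})\,\theta_j\,\mu^{(k-1)}_{z_j}.
$$

*For a large constant $C$, let $\mathcal E_n$ be the event*

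$$
\max_j\theta_j\le n^{1/3},\qquad \max_j\|X_j\|\le n^{1/\beta_k},\qquad \sum_j(\theta_j^2+\theta_j\|X_j\|)\le Cn.
$$

*Then $\mathbb P(\mathcal E_n)\to1$ and $\mathbb E\big[\|\nu^{-(k-1/2)}(S_1-\bar S_1)-G_1\|;\mathcal E_n\big]\to0$. Moreover, $\mathbb E\|G_1\|^2=O(1)$, and $(z_i,\theta_i,G_i)_{i=1,2}$ converges in law to two independent copies of $(Z,\Theta,G)$.*

The lemmas are proved in Appendix B.

### A.2 Proof of Theorem 1

**Part (a).** Apply Lemma 1 with $\alpha=\alpha_k$. By (1),

$$
b_{m,r}\le\nu^{m(1+r_m/s)}\le\nu^{k-1/2}.
$$

Assumption 3 therefore makes every hub term $o_P(\nu^{k-1/2})$. Since $\kappa>\frac12$, Lemma 3 gives $\xi_i=G_i+o_P(1)$ for $i=1,2$. Conclude by Section 2.4.

**Part (b).** Let $a=\max\{3,\lfloor k/2\rfloor+1\}$. We bound the non-path walks in $L^1$ on $\mathcal E_n$. Consider walks tracing a graph with $e$ edges, $l$ leaves (the starting node included), and cycle rank $\chi=e-\#\text{vertices}+1$. Their contribution has expected norm at most

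$$
C\nu^en^{-\chi}\,n^{\frac13\sum_u(\deg u-a)_+},\qquad\text{and}\qquad\sum_u(\deg u-2)_+=2\chi-2+l.
$$

Every pendant edge is crossed at least twice, except possibly those at the two ends of the walk.

If $\chi=0$, this gives $l\le\lfloor k/2\rfloor+1$, so all degrees are at most $a$. Also $e\le k-1$, and the bound is $O(\nu^{k-1})$.

If $\chi\ge1$, a cycle takes at least three further steps, so $l\le a-1$. Hence $\sum_u(\deg u-a)_+\le2\chi-1$, and the bound is $O(\nu^kn^{-2/3})$. The same calculation covers the non-path terms of $\psi_1$. For these we keep repeated edges as parallel edges, so that $e=k$, $\chi\ge1$ and $l\le2$.

With Lemma 3, we obtain $\mathbb E[\|\xi_1-G_1\|;\mathcal E_n]\to0$. By exchangeability, $n^{-1}\sum_i\|\xi_i-G_i\|\to0$ in probability. The $G_i$ converge empirically, and their empirical second moment is $O_P(1)$, so they also converge in $W_1$. ∎

### A.3 Proof of Theorem 2

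By Lemma 1, for $i=1,2$,

$$
\nu^{-h}(\phi_i-\psi_i)=\nu^{-h}(S_i-\bar S_i)+\sum_{m\in\mathcal M}\nu^{-h}H_{i,m,r_m}+o_P(1).
$$

By (5) and Lemma 3, the first term is $G_i+o_P(1)$ if $h=k-\frac12$, and $o_P(1)$ otherwise.

**Step 1: Replacing the round trips by their mean.** For $m\in\mathcal M$, abbreviate $r=r_m$ and $x=x_r=\nu^{r/s}$. Since $r<R$,

$$
\nu^rx=x^\alpha=o(n),\qquad(\nu x)^m=\nu^h.
$$

Fix $\epsilon>0$. Let $U_m=\{j\ge3:\epsilon x\le\theta_j\le x/\epsilon\}$ and $U=\bigcup_{m\in\mathcal M}U_m$. The union is disjoint for large $n$. By Lemma 1 we may restrict the hub to $U_m$, provided we let $\epsilon\to0$ at the end.

The expected number of paths of length $r$ from $i$ to $U_m$ is $O(1)$. The expected number with an interior node in $U$ is $o(1)$, because $\tau_2<\infty$ and the weights in $U$ diverge.

Given a path ending at $j\in U_m$, apply Lemma 2(a) to the star with $m$ leaves pinned at $j$. The sum over continuations of the path is $(\nu\theta_j)^m(v_{m,z_j}+o(1))$, with the error in $L^1$. Thus the restricted version of $\nu^{-h}H_{i,m,r}$ equals $W_{i,m}+o_P(1)$, where

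$$
W_{i,m}=\sum_{j\in U_m}\sum_{a\notin U}Q_{ia}A_{aj}\,(\theta_j/x)^m\,v_{m,z_j}.
$$

Here $Q_{ia}$ counts the paths of length $r-1$ from $i$ to $a$ that avoid $U$.

**Step 2: The Poisson limit.** Let $\mathcal F$ be generated by all the marks and by the edges with both ends outside $U$. Given $\mathcal F$, the $Q_{ia}$ are fixed and the $A_{aj}$ above are independent. The conditional characteristic function of $\big(\sum_mW_{1,m},\sum_mW_{2,m}\big)$ at $(t_1,t_2)$ is

$$
\prod_{m}\prod_{j\in U_m}\prod_{a\notin U}\Big[1+p_{aj}\Big(\exp\big\{\mathrm i(\theta_j/x)^m\langle Q_{1a}t_1+Q_{2a}t_2,\,v_{m,z_j}\rangle\big\}-1\Big)\Big], \tag{6}
$$

where $x$ and $Q$ depend on $m$.

Lemma 2(a) with $f=\theta\,\mathbb 1\{z=b\}$ gives

$$
\nu^{1-r}\sum_{a:z_a=b}\theta_aQ_{ia}=\theta_i\tau_2^{r-1}(J^{r-1})_{z_ib}+o_P(1). \tag{7}
$$

Paths meeting $U$ again contribute $o(1)$ in mean, and the case $r=1$ is trivial. Next, for continuous $g$,

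$$
\frac{\nu^r}{n}\sum_{j\in U_m:\,z_j=b}\theta_j\,g(\theta_j/x)\ \xrightarrow{P}\ \pi_b\int_\epsilon^{1/\epsilon}g(y)\,c_0\alpha y^{-\alpha}\,dy. \tag{8}
$$

Indeed, the mean converges by Assumption 4, and the variance is $O(x^\alpha/n)=o(1)$.

Consider the probabilities $p_{aj}$ in (6) with $Q_{1a}+Q_{2a}\ge1$. By (7), their maximum is $O_P(\nu^rx/n)=o_P(1)$, so w.h.p. none is capped at one. By (7) and (8), their sum is $O_P(1)$. By Lemma 2(b) and (8), those with $Q_{1a}+Q_{2a}\ge2$ sum to $o_P(1)$. Taking logarithms, (6) converges in probability to

$$
\prod_{i=1}^2\exp\Big\{\sum_{m\in\mathcal M}\sum_b\theta_i\tau_2^{r_m-1}(J^{r_m})_{z_ib}\int_\epsilon^{1/\epsilon}\big(\exp\{\mathrm iy^m\langle t_i,v_{m,b}\rangle\}-1\big)\,c_0\alpha y^{-\alpha}\,dy\Big\}.
$$

**Step 3: Identification.** Let $\epsilon\to0$. Since $m>s$,

$$
\int_0^\infty\big(1-\exp(-ty^m)\big)\,y^{-s-1}\,dy=\frac{\Gamma(1-s/m)}s\,t^{s/m}.
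$$

The limiting Poisson sums are therefore those in (3), and they are independent for the two nodes.

If $h=k-\frac12$, the terms $j\in U$ in $G_i$ have total variance $o(1)$, because $\tau_3<\infty$. So $G_i$ is $\mathcal F$-measurable up to $o_P(1)$. The limit of (6) depends only on $(z_i,\theta_i)_{i=1,2}$, which gives conditional independence from the Gaussian terms. Conclude by Section 2.4. ∎

### A.4 Proof of Proposition 1

**(a)** By (1), some $m\le k/2$ has $m(1+r_m/s)\ge k-\frac12$. This is impossible for $m=1$, since $s>2$. It is also impossible for $2\le m\le s$, since the left side is then at most $k+1-m$. Hence $m>s$, and Theorem 2 applies. If $h>k-\frac12$, then $\xi_1$ is not tight. If $h=k-\frac12$, its limit has a nonzero stable component.

**(b)** For each $\epsilon>0$, w.h.p. some node has degree $D\ge n^{1/\alpha-\epsilon}$. Its star contains at least $D^{\lfloor k/2\rfloor+1}$ walks of length $k$. So $n^{-1}\sum_i\phi_i\ge n^c$ w.h.p. for some $c>0$, while $n^{-1}\sum_i\psi_i=O_P(\nu^k)$. The empirical mean of the $\xi_i$ diverges, and so does the $W_1$ distance.

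**(c)** Write $\beta=\beta_k$, so that $\nu^{(k-1/2)\beta}=\nu^k$. Given the graph and the labels, the characteristic function of $\xi_1$ has modulus

$$
\exp\Big(-|t|^\beta\,\nu^{-k}\sum_j|(A^k-P^k)_{1j}|^\beta\Big).
$$

The entries of $P^k$ are at most $\nu^k/n=o(1)$. By Lemma 2, w.h.p. at least $c\nu^k$ entries in the first row of $A^k$ are positive integers. Hence $\limsup_n|\mathbb E\exp(\mathrm it\xi_1)|\le\exp(-c'|t|^\beta)$. Since $\beta<2$, small $t$ rules out a limit with finite variance. ∎

### A.5 Proof of Theorem 3

**(a)** Lemma 1 and (5) give $\nu^{-k}\phi_1=\theta_1\mu^{(k)}_{z_1}+o_P(1)$. The $\mu_\ell^{(k)}$ are linearly independent. Map them linearly to the $\mathbf e_\ell$ and predict the largest coordinate. Node 1 is then correct w.h.p., and exchangeability gives the claim.

**(b)** By Theorem 2, Lemma 1 and (5), the pairs $(z_i,\nu^{-h}\phi_i)$ converge empirically to

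$$
\Big(Z,\ \mathbb 1\{h=k\}\,\Theta\mu_Z^{(k)}+\sum_{m\in\mathcal M}Y_m\Big).
$$

The $\mu_b^{(1)}$ form a basis, and $J$ has positive entries. Given $(Z,\Theta)$, the second component therefore has a density that is positive on a translate of the open cone spanned by this basis. Translates of this cone by vectors in a bounded set share an open subset. So the limiting class densities are all positive on a common open set, and every pair of classes has positive Bayes error.

Ranga Rao's theorem [18] states that weak convergence to an absolutely continuous law on $\mathbb R^d$ is uniform over convex Borel sets. The decision regions of our rules are convex. Applying the theorem within each class, along almost surely convergent subsequences, shows that $\mathrm{err}_n$ converges to the infimum of the limiting linear risks. This infimum is positive.

**(c)** The inequality $h_{\rm far}>k$ forces $\gamma>\alpha$. Then $h_m$ is strictly increasing over far indices, so there is a unique maximizer $m$. Put $x=n^{1/\alpha}$ and $b=b_{m,r_m}=\nu^{k+1-m}x^{m+1}/n$. By Lemma 1 and (5),

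$$
\phi_1=\sum_{R<r\le r_m}H_{1,m,r}+o_P(b).
$$

For these $r$ we have $r\ge2$, $\nu x=o(n)$ and $\nu^rx/n\to\infty$. Apply Lemma 2(a) with the starting node and the hub both pinned. A hub $j$ with $\theta_j\in[\epsilon x,x/\epsilon]$ contributes

$$
b\,\theta_1(\theta_j/x)^{m+1}\Big(\tau_2^{r-1}(J^{r-1}B)_{z_1z_j}\,\delta_{z_j}^{m-1}\,\mu_{z_j}^{(r_m+1-r)}+o(1)\Big),
$$

with the error in conditional $L^1$. The expected number of such hubs is $O(1)$. Define

$$
\Lambda_n=\operatorname{diag}\Big(\delta_\ell^{m-1}\sum_{j:z_j=\ell}(\theta_j/x)^{m+1}\Big)_{\ell\in[L]},\qquad
V(\Lambda)=\tau_1\tau_2^{r_m-1}\sum_{R<r\le r_m}J^{r-1}B\Lambda J^{r_m+1-r}M.
$$

Weights below $\epsilon x$ contribute $O(\epsilon^{m-s})$ to $\Lambda_n$ in mean, and a weight above $x/\epsilon$ occurs with probability $O(\epsilon^\alpha)$. Letting $\epsilon\to0$, we obtain

$$
\phi_1/b=\theta_1V(\Lambda_n)^T\mathbf e_{z_1}+o_P(1).
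$$

By the stable limit theorem for i.i.d. vectors supported on the coordinate axes, the diagonal of $\Lambda_n$ converges in law to independent positive stable variables of index $\alpha/(m+1)<1$. Their joint law has a density.

The polynomial $\det V(\Lambda)$ is not identically zero, because $V(\Pi)$ is a positive multiple of $J^{r_m+1}M$. Hence $V(\Lambda_n)$ is invertible w.h.p., with inverse of norm $O_P(1)$. The map $b^{-1}V(\Lambda_n)^{-T}$ is the same for all nodes and sends $\phi_1$ to $\theta_1\mathbf e_{z_1}+o_P(1)$. Conclude as in (a). ∎

### A.6 Proofs of the Corollaries and the Example

**Corollary 1.** For $m>s$, the inequality $m(1+r_m/s)\ge k$ is equivalent to $k\ge m(2m-\alpha)/(m+1-\alpha)$. The right side exceeds $2m$, so the restriction $m\le k/2$ is automatic. Thus $h_{\rm near}\ge k$ if and only if $k\ge k^*(\alpha)$. The proof of Theorem 3(a) uses only $\operatorname{rank}M=L$. It remains to prove the lower bound when $d>L$.

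Given a closed half-space, possibly empty or the whole space, call a node *wrong* if it has label 1 and lies outside, or label 2 and lies inside. Every linear rule yields a half-space, by comparing its first two scores, for which all wrong nodes are misclassified.

Let $\phi_i^0$ be the embedding with every feature replaced by its class mean. It is a linear image of the embedding of the one-hot features $\mathbf e_{z_i}$. By the proof of Theorem 3(b) for those features, w.h.p. every half-space has at least $cn$ wrong nodes for $\phi^0$.

Sample $N=\lceil\log n\rceil$ nodes independently and uniformly. By the Vapnik–Chervonenkis inequality, the sample and population fractions of wrong nodes differ by $o_P(1)$, uniformly over half-spaces, for both $\phi^0$ and $\phi$. The radius-$k$ balls around the sampled nodes are disjoint with probability $1-O(N^2\nu^{2k}/n)$. On that event, given the graph, the labels and the sample, the vectors $\eta_i=\phi_i-\phi_i^0$ are independent and symmetric.

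Condition also on the unordered pairs $\{\phi_i^0\pm\eta_i\}$. If $\phi_i^0$ is wrong for a half-space, so is at least one point of its pair. Half-spaces cut these $2N$ points in $O(N^{d+1})$ ways. Hoeffding's inequality and a union bound show that w.h.p. every half-space has at least $cN/3$ wrong sampled nodes for $\phi$. Hence $\mathrm{err}_n\ge c/4$ w.h.p. ∎

**The example.** For $k<k^*(\alpha)$, the sign rule is consistent because $\mu_1^{(k)}=-\mu_2^{(k)}>0$. For (4), put $\rho=s/m$ and $r=r_m$. By (3), the limit in class 1 is an independent positive multiple of

$$
(1+\lambda^r)^{1/\rho}\zeta_{m,1}-(1-\lambda^r)^{1/\rho}\zeta_{m,2},
$$

and the limit in class 2 is its reflection. This variable is strictly stable with index $\rho$ and skewness $\lambda^r$. In law, it is a symmetric unimodal stable variable plus an independent positive one. Its density therefore satisfies $f(y)\ge f(-y)$ for $y>0$, so the sign rule is optimal in the limit. By Zolotarev's formula [19], it is positive with probability $\frac12+(\pi\rho)^{-1}\arctan(\lambda^r\tan(\pi\rho/2))$. Ranga Rao's theorem now gives (4). ∎

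**Corollary 2.** Every path is non-backtracking. The graph traced by a non-backtracking walk has at most one leaf other than its starting node. The case $m>s$ in the proof of Lemma 1 thus never occurs, and the expansion becomes $\phi_1=S_1+O_P(\nu^{k-\kappa})$. Use it with $\alpha=3$ and Lemma 3 for the CLT, and with (5) for classification. ∎

## B Remaining Proofs

### B.1 Proof of Lemma 1

Write $T_j(t)=\mathbb E[\theta^j;\theta\le t]$. As $t\to\infty$, this is $O(1)$ for $j<\alpha$, $O(\log t)$ for $j=\alpha$, and $O(t^{j-\alpha})$ for $j>\alpha$. The last bound improves to $o(t^{j-\alpha})$ if $x^\alpha\mathbb P(\theta>x)\to0$.

Put $\eta=\min\{\alpha-2,\frac34\}$ and $\kappa=1-(2-\eta)/\alpha\in(0,1)$. Then $\kappa\ge\frac7{12}$ for $\alpha\ge3$, and

$$
T_j(t)\le Ct^{j-2-\eta}\qquad(j\ge3,\ t\ge1). \tag{9}
$$

**Truncation.** The expected number of paths of length $r$ from node 1 to a node of weight above $y$ is at most

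$$
\nu^r\tau_1\tau_2^{r-1}\,\mathbb E[\theta;\theta>y]\le C\nu^ry^{-s}.
$$

Let $\mathcal G_K$ be the event that $\theta_1\le K$, that all weights are at most $Kn^{1/\alpha}$, and that for $1\le r\le k$ every path of length $r$ from node 1 ends at a weight at most $Kx_r$. Then $\mathbb P(\mathcal G_K^c)\le CK^{-s}$. It suffices to bound expectations on $\mathcal G_K$ for fixed $K$.

The part of $H_{1,m,r}$ with hub weight at most $y$ has expected norm at most $C\nu^{k+1-m}T_{m+1}(y)$. Taking $y=Kx_r$ and $y=\epsilon x_r$ proves all the assertions about $H_{1,m,r}$.

**Shapes.** Group the non-path walks into finitely many shapes, according to which positions hold equal nodes. Let the graph traced by a shape have root $o$, $e$ edges, cycle rank $\chi$, and $m$ leaves other than $o$. The degree sum formula gives

$$
\sum_{u\ne o}(\deg u-2)_+=2\chi+m-\deg o. \tag{10}
$$

On $\mathcal G_K$, the contribution of the shape has expected norm at most

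$$
C\nu^en^{-\chi}\prod_{u\ne o}T_{\deg u}\big(Kx_{\operatorname{dist}(o,u)}\big). \tag{11}
$$

*Case 1: $e=k$.* No edge is repeated, so $\chi\ge1$ and $m\le1$. Truncate all weights at $Kn^{1/\alpha}$. By (9) and (10), the bound (11) is at most

$$
C\nu^kn^{-\chi+(2\chi-\eta)/\alpha}\le C\nu^kn^{-\kappa}\le C\nu^{k-\kappa}.
$$

This argument also applies to every non-path shape in $\psi_1$, once repeated edges are kept as parallel edges. That proves the assertion about $\psi_1$.

*Case 2: $e\le k-1$, and every non-root degree is at most $\alpha$.* Then (11) is $O(\nu^{k-1}\log^k\nu)=O(\nu^{k-\kappa})$.

*Case 3: $e\le k-1$, and some non-root degree exceeds $\alpha$.* Among such vertices choose $u_*$ farthest from $o$. Let $r$ be its distance, and put $t=x_r\ge\nu^{1/\alpha}$. Its factor in (11) is at most $Ct^{\deg u_*-\alpha}$.

Suppose there are $g$ other non-root vertices of degree at least three. Each has a factor at most $Ct^{\deg u-2-\eta}$. Indeed, either it is no farther from $o$ than $u_*$, and (9) applies, or its degree is at most $\alpha$, and its factor is $O(\log\nu)$. By (10), the bound (11) is at most

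$$
C\nu^et^{m-s}\cdot\big[(t^2/n)^\chi\,t^{1-\deg o-\eta g}\big]. \tag{12}
$$

The bracket equals one if $\chi=g=0$ and $\deg o=1$. Otherwise it is $o(1)$, since $t\to\infty$ and $t^2=o(n)$. If $m\le s$, then (12) is $O(\nu^{k-1})$.

Now let $m>s$. Each of the $m$ edges to a non-root leaf is crossed at least twice, except possibly one at which the walk ends. A shortest path from $o$ to $u_*$ uses none of these edges. Therefore

$$
e\le k+1-m,\qquad r+2m-1\le k.
$$

So $m\le k/2$ and $r\le r_m$, and (12) is $O(b_{m,r})$. It is $o(b_{m,r})$ unless $\chi=g=0$, $\deg o=1$ and $e=k+1-m$.

In that remaining case the walk traces a tree whose only branch vertex is $u_*$. It ends at a leaf, crosses $m-1$ pendant edges exactly twice, and crosses every other edge once. In a tree, the edges crossed an odd number of times form the path from the start to the end. The $m-1$ pendant edges must attach to this path at $u_*$. The walk is therefore a hub walk of type $(m,r)$. ∎

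### B.2 Proof of Lemma 2

**(a)** This is the second-moment argument for extension counts [17], preceded by a truncation. Discard the embeddings in which a free weight or $\|f\|$ exceeds $K$. Free degrees are at most two, so their normalized $L^1$ contribution vanishes as $K\to\infty$, uniformly in $n$. For the remaining embeddings the cap on $p_{ij}$ is eventually inactive. Their normalized mean thus converges to the truncated version of the stated limit.

Embeddings with no common free node are independent. Suppose two embeddings share $v'\ge1$ free nodes and $e'$ edges, of which $d'_u$ meet the pinned vertex $u$. Such pairs contribute

$$
O\Big(n^{e'-v'}\nu^{-e'}\prod_{u\ \rm pinned}t_u^{-d'_u}\Big)
$$

to the normalized second moment. Their intersection is a forest containing the pinned nodes. If it does not connect two pinned nodes, then $e'\le v'$, and the bound is $O(1/\nu)$. If it does, then $r\le e'\le v'+1$ and both $d'_u\ge1$, and the bound is $O\big(n/(\nu^r\max_ut_u)\big)$. The variance therefore vanishes. Now let $K\to\infty$.

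**(b)** Write $Q_a=Q_a'+Q_a''$, where $Q'_a$ counts the paths whose weights are all at most $K$. Then

$$
Q_a\mathbb 1\{Q_a\ge2\}\le Q'_a(Q'_a-1)+2Q''_a.
$$

As in (a), $\nu^{-r}\,\mathbb E\sum_a\theta_aQ''_a\to0$ as $K\to\infty$, uniformly in $n$.

Two distinct paths counted by $Q'_a$ have a connected union with $e\le2r$ edges. This union contains either a cycle or both nodes 1 and 2, so it has at most $e-1$ nodes outside $\{1,2\}$. Hence $\mathbb E\sum_a\theta_aQ'_a(Q'_a-1)\le C_K\nu^{2r}/n=o(\nu^r)$. ∎

### B.3 Proof of Lemma 3

Union bounds and the law of large numbers give $\mathbb P(\mathcal E_n)\to1$. Write $\beta=\beta_k\in(1,2)$ and $y=\nu^{k-1/2}$, so that $y^\beta=\nu^k$. Assumption 2 gives, as $t\to\infty$,

$$
\mathbb E[\|X_1\|;\|X_1\|>t]=o(t^{1-\beta}),\qquad\mathbb E[\|X_1\|^2;\|X_1\|\le t]=o(t^{2-\beta}).
$$

Expand $S_1-\bar S_1=\sum_{\emptyset\ne I\subseteq[k]}S^I$. In $S^I$, the edges at positions in $I$ carry the factor $A-p$, and the other edges carry $p$.

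**Step 1: The terms $I\ne\{1\}$.** Features of norm above $y$ contribute $\nu^k\,o(y^{1-\beta})=o(y)$ in $L^1$, so we discard them. We bound the second moment of the remainder on $\mathcal E_n$.

Given the marks, a pair of paths contributes only if their sets of centered edges coincide. Each such edge then contributes at most its probability. Glue the two paths along their common nodes and these $|I|$ edges, keeping any other common edges doubled. The result is a multigraph with $2k-|I|$ edges and maximum degree at most four.

The common nodes and centered edges form a subforest of the first path. Let $\chi+1$ be its number of components. The multigraph then has $2k-|I|-\chi$ non-root vertices. Let $q$ of them have degree four. These are isolated vertices of the forest, and none is the root, so $q\le\chi$. Since $\mathbb E[\theta^4;\theta\le n^{1/3}]\le\tau_3n^{1/3}$, pairs of this shape contribute at most

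$$
C\nu^{2k-|I|}\,n^{-\chi+q/3}
$$

times the expected product of the two truncated feature norms. There are three cases.

- *The endpoints differ.* The feature factor is bounded. Either $|I|\ge2$, or $I=\{t\}$ with $t\ge2$. In the latter case the root is isolated in the forest, so $\chi\ge1$. Both give $o(\nu^{2k-1})$.
- *The endpoints coincide and $I=[k]$.* The paths are equal, and the contribution is $\nu^k\,o(y^{2-\beta})=o(y^2)$.
- *The endpoints coincide and $I\ne[k]$.* The root and the endpoint lie in different components, and neither has degree four. So $q\le\chi-1$, and $n^{-\chi+q/3}\le n^{-1}$. On $\mathcal E_n$ the feature factor is $o(n^{2/\beta-1})=o(n)$. The contribution is $o(\nu^{2k-1})$.

Thus $\mathbb E[\|S^I\|;\mathcal E_n]=o(y)$.

**Step 2: The first edge.** We have $S^{\{1\}}=\sum_{j\ne1}(A_{1j}-p_{1j})F_j$. Here $F_j$ is the conditional expectation, given the marks, of the sum of endpoint features over paths of length $k-1$ from $j$ that avoid node 1. Write

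$$
F_j=\nu^{k-1}\theta_j\big(\mu^{(k-1)}_{z_j}+\varrho_j\big).
$$

Lemma 2(a) gives $\varrho_2\to0$ in probability. On $\mathcal E_n$, the $\varrho_j$ are bounded by a constant. By dominated convergence,

$$
\mathbb E\big[\|y^{-1}S^{\{1\}}-G_1\|^2;\mathcal E_n\big]\le\mathbb E\big[\theta_1\theta_2^3\|\varrho_2\|^2;\mathcal E_n\big]\to0.
$$

The same variance calculation gives $\mathbb E\|G_1\|^2\le C\tau_1\tau_3$.

**Step 3: Joint normality.** Condition on $\omega_1$ and $\omega_2$. The edge $\{1,2\}$ contributes variance $O(1/n)$. The remaining summands of $(G_1,G_2)$, indexed by $j\ge3$, are i.i.d. centered vectors whose two blocks are uncorrelated. By dominated convergence and $\nu=o(n)$, the total covariance of block $i$ tends to $\theta_i\Sigma_{z_i}$.

Summand $j$ has norm at most $C\theta_j/\sqrt\nu$. The Lindeberg sum at level $\epsilon$ is therefore at most

$$
C(\theta_1+\theta_2)\,\mathbb E[\theta^3;\theta>\epsilon\sqrt\nu/C]\to0.
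$$

The Lindeberg–Feller theorem gives conditionally independent Gaussian limits. Integrating over $\omega_1$ and $\omega_2$ completes the proof. ∎
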